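# Learning Rate Grafting Can Give Shampoo Linear Regret on Gaussian Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAMPOO is commonly run with learning rate grafting, which takes the direction of each step from SHAMPOO and its length from ADAGRAD or ADAM. Kim and Oh [2026] proved $\widetilde O(\sqrt T)$ regret for every exponent $p\in(0,\frac12]$, given bounded iterates, when a spectral scaling factor sets the length instead. We show that this guarantee cannot be extended to grafting.

For every such $p$ and every shape $m\times n$ with $m$ even and $mn\ge4$, we construct a strongly convex quadratic with additive Gaussian gradient noise of Kronecker covariance. On it, ADAGRAD-grafted SHAMPOO has linear regret almost surely, for every learning rate, damping, momentum and starting point. The same holds for ADAM grafting with $1/\sqrt t$ decay, small damping, and $\beta_2$ sufficiently close to one.

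For ADAGRAD grafting under Kronecker Gaussian noise, we also locate the worst-case onset of failure. Let $\kappa$ be the condition number of the noise and $r$ its effective rank, defined below. If $\kappa^{(1-p)/2}\le r/20$, the method converges locally on every strongly convex quadratic, with probability tending to one as the learning rate tends to zero. Failure already occurs with $\kappa^{(1-p)/2}\le120\,r$.

## 1 Introduction

SHAMPOO [Gupta et al., 2018] preconditions a matrix gradient $G_t$ as $L_t^{-p}G_tR_t^{-p}$, where $L_t$ and $R_t$ collect row and column second moments. Large-scale implementations then rescale this matrix to have the norm of a diagonal optimizer's step [Anil et al., 2021, Shi et al., 2023]. This operation is called learning rate grafting [Agarwal et al., 2020].

Kim and Oh [2026] replace grafting by a scalar computed from the spectra of $L_t$ and $R_t$, and obtain sublinear regret for all $p\in(0,\frac12]$. They point out that they know of no regret bound for grafting, although grafting performs better in their experiments. It is therefore natural to ask whether a better proof would cover it.

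There are reasons to hope so, at least for Gaussian noise. The two grafted optimizers each have regret guarantees. Familiar stochastic counterexamples for normalized methods use skewed noise to bias the mean update, and Gaussian noise produces no such bias. If the covariance is a Kronecker product, SHAMPOO's model of the noise is also exact.

We show that grafting fails even in this setting. The minimizer remains the only zero of the mean update, but it repels the iterates in every direction.

**Table 1:** Almost-sure regret on the instance of Theorem 1, without momentum, on a compact convex domain with the minimizer in its interior.

| Direction | Step length | Regret |
|---|---|---|
| ADAGRAD (diagonal) | its own | $O(\sqrt T)$ [Duchi et al., 2011] |
| SHAMPOO, $p\in(0,\frac12]$ | spectral scaling | $\widetilde O(\sqrt T)$ [Kim and Oh, 2026] |
| SHAMPOO, $p\in(0,\frac12]$ | grafted from ADAGRAD | $\Theta(T)$ [this paper] |

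Kim and Oh state their bounds without projection. Their proofs use the update only through the mirror descent inequality, which also holds with projection.

### 1.1 Main Contributions

- **Linear regret for grafted SHAMPOO.** Theorem 1 gives an explicit instance whenever $m$ is even and $mn\ge4$. The lower bound on average regret does not depend on the learning rate. At the minimizer, SHAMPOO preconditions this instance's Hessian to condition number 3.
- **A threshold that is sharp up to an absolute constant.** For ADAGRAD grafting under Kronecker Gaussian noise, failure of local convergence becomes possible at $\kappa^{(1-p)/2}\asymp r$ (Theorems 1 and 5).
- **A criterion for the stochastic algorithm.** Theorem 2 turns the eigenvalues of one matrix into statements about the actual iterates, including momentum and the feedback of the iterates into the preconditioners.

## 2 Related work

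### 2.1 Shampoo and grafting

Gupta et al. [2018] gave the first regret bound for SHAMPOO. Jiang et al. [2026] and Kim and Oh [2026] removed its dependence on the gradient rank. Li et al. [2026] proved nonconvex rates for an ADAMW-style version. To our knowledge, none of these analyses treats the grafted update.

Agarwal et al. [2020] introduced grafting as an empirical tool. Eschenhagen et al. [2025] study how it compensates for stale and mis-scaled eigenvalues. Morwani et al. [2025] identify Kronecker second moments as the case in which SHAMPOO's factors are exact.

### 2.2 Counterexamples for adaptive methods

It is well known that normalizing by the current sample can bias an optimizer [Reddi et al., 2018, Karimireddy et al., 2019]. That mechanism is available against grafting too, and we claim no novelty for the general observation that a graft need not inherit convergence. Our example has no such bias (Proposition 4). It also persists as $\beta_2\to1$, the regime in which ADAM regains convergence guarantees [Zhang et al., 2022]. Parshakova et al. [2026] give nonsmooth deterministic counterexamples for MUON.

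### 2.3 Unstable equilibria

Pemantle [1990] and Brandière and Duflo [1996] prove that stochastic approximation does not converge to unstable equilibria. A regret lower bound must also control the fraction of time spent near the equilibrium. We obtain this from standard block averaging [Benaïm, 1999] and a direct anti-concentration argument. The underlying algebraic fact, that longer products of positive definite matrices can have eigenvalues with negative real part, is classical [Ballantine, 1968].

## 3 Preliminaries

**Notation.** Let $d=mn$, and identify $m\times n$ matrices with their row-wise vectorizations. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The diagonal part of $S$ is $\mathrm{Diag}(S)$, and $r_{\rm eff}(S)=\mathrm{tr}(S)/\|S\|$.

### 3.1 Gaussian quadratics

An instance consists of $x^*\in\mathbb R^d$ and two $d\times d$ matrices $A,\Sigma\succ0$. The losses are
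$$f_t(x)=\tfrac12(x-x^*)^\top A(x-x^*)+\langle\xi_t,x-x^*\rangle,\qquad \xi_t\overset{\rm iid}{\sim}N(0,\Sigma).$$
The noise is *Kronecker* if $\Sigma=\Sigma_L\otimes\Sigma_R$ with factors of sizes $m$ and $n$.

The domain $\mathcal X$ is either $\mathbb R^d$ or a compact convex set with $x^*$ in its interior. We study
$$\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big),$$
which is at most the regret against the best fixed point.

### 3.2 Grafted Shampoo

Let $L(\cdot)$ and $R(\cdot)$ be the partial traces. These are the linear maps with $L(gg^\top)=GG^\top$ and $R(gg^\top)=G^\top G$ when $g$ vectorizes $G$. For $\theta=(S,\varepsilon)$, define
$$P_\theta=(L(S)+\varepsilon I)^{-p}\otimes(R(S)+\varepsilon I)^{-p},\qquad Q_\theta=(\mathrm{Diag}(S)+\varepsilon I)^{-1/2},$$
$$\Phi(\theta,v)=\frac{|Q_\theta v|}{|P_\theta v|}\,P_\theta v,\qquad\Phi(\theta,0)=0 .$$

**Algorithm 1 (Grafted SHAMPOO).** Fix $p\in(0,\frac12]$, $\eta,\epsilon>0$, $\beta_1\in[0,1)$ and $x_1\in\mathcal X$. Set $v_0=0$ and $S_0=0$. For $t=1,2,\dots$:

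1. Compute $g_t=\nabla f_t(x_t)$ and $v_t=\beta_1v_{t-1}+(1-\beta_1)g_t$.
2. Update $\theta_t=(S_t,\varepsilon_t)$ by one of two rules.
   - *ADAGRAD variant:* $S_t=\frac1t\sum_{s\le t}g_sg_s^\top$ and $\varepsilon_t=\epsilon/t$.
   - *ADAM variant:* $S_t=\beta_2S_{t-1}+(1-\beta_2)g_tg_t^\top$ and $\varepsilon_t=\epsilon$.
3. Set $u_t=\Phi(\theta_t,v_t)$ and $x_{t+1}=\Pi_t(x_t-\eta t^{-1/2}u_t)$, where $\Pi_t$ projects onto $\mathcal X$ in the norm induced by $P_{\theta_t}^{-1}$.

With $\beta_1=0$, the ADAGRAD variant has exactly the direction $L_t^{-p}G_tR_t^{-p}$ of Kim and Oh, and the step length of diagonal ADAGRAD with learning rate $\eta$.

### 3.3 The response matrix

At the minimizer the gradient is pure noise, and the ADAGRAD statistics tend to $(\Sigma,0)$. The response of the mean update to a small mean gradient is
$$K=\mathbb E\big[D_v\Phi((\Sigma,0),\xi)\big],\qquad\xi\sim N(0,\Sigma).$$
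For Kronecker noise, $P_{(\Sigma,0)}$ is a multiple of $\Sigma^{-p}$. Write $\xi=\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. Gaussian integration by parts gives
$$K=\Sigma^{1/2-p}M\,\Sigma^{-1/2},\qquad M=\mathbb E[w\,\zeta\zeta^\top]\succ0,\qquad w=\frac{|\mathrm{Diag}(\Sigma)^{-1/2}\xi|}{|\Sigma^{-p}\xi|}.\tag{1}$$
We write $\kappa$ for the condition number of $\Sigma$, and define the effective rank of the noise as
$$r=\min\big\{r_{\rm eff}(\mathrm{Corr}(\Sigma)),\ r_{\rm eff}(\Sigma^{1-2p})\big\},$$
where $\mathrm{Corr}(\Sigma)$ is the correlation matrix. The two terms control the concentration of the numerator and denominator of $w$.

## 4 Linear regret for grafted Shampoo

**Theorem 1 (Linear regret).** *Let $p\in(0,\frac12]$, let $m$ be even with $d=mn\ge4$, and let $\kappa^{(1-p)/2}\ge60d$. There is a Kronecker covariance $\Sigma$ with condition number $\kappa$ and $d/2\le r\le d$, and a Hessian $A$ with $\frac12\Sigma^p\preceq A\preceq\frac32\Sigma^p$, such that the following holds for each domain $\mathcal X$ as in Section 3.1 and each $\beta_1\in[0,1)$.*

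*(a) For the ADAGRAD variant, there is $c>0$ such that for all $\eta,\epsilon>0$ and all $x_1\in\mathcal X$,*
$$\liminf_{T\to\infty}\mathcal R_T/T\ge c\quad\text{almost surely.}$$

*(b) For the ADAM variant, the same conclusion holds for every sufficiently small $\epsilon>0$ and every $\beta_2<1$ sufficiently close to one, depending on $\epsilon$ and $\beta_1$. The constant $c$ may depend on $\epsilon$ and $\beta_2$, but not on $\eta$ or $x_1$.*

No fixed batch size removes the failure. In (a) with $\mathcal X=\mathbb R^d$, rescaling the iterates, $\eta$ and $\epsilon$ shows that covariance $\Sigma/b$ gives the lower bound $c/b$.

The theorem follows from a general criterion and a computation. Call the ADAGRAD variant on $\mathbb R^d$ *locally convergent* if for each $\beta_1$ there is $\rho_0>0$ such that, for all $\epsilon>0$ and $|x_1-x^*|\le\rho_0$,
$$\Pr[x_t\to x^*]\to1\quad\text{as }\eta\downarrow0 .$$

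**Theorem 2 (Stability criterion).** *Let $A,\Sigma\succ0$ be arbitrary.*

*(i) If all eigenvalues of $KA$ have negative real part, conclusions (a) and (b) of Theorem 1 hold.*

*(ii) If all have positive real part, the ADAGRAD variant is locally convergent.*

For the instance, put $N=d/2$ and $\lambda=1/\kappa$, and let
$$\Lambda=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad U=\frac1{\sqrt{1+\lambda}}\begin{pmatrix}1&-\sqrt\lambda\\\sqrt\lambda&1\end{pmatrix},\qquad A_0=\begin{pmatrix}1&-\frac12\\-\frac12&1\end{pmatrix},$$
$$\Sigma=(U\Lambda U^\top)\otimes I_N,\qquad A=(U\Lambda^{p/2}A_0\Lambda^{p/2}U^\top)\otimes I_N.\tag{2}$$

**Lemma 3.** *Under the hypotheses of Theorem 1, the matrices (2) have the structural properties stated there, and all eigenvalues of $KA$ have negative real part.*

Lemma 3 and Theorem 2(i) prove Theorem 1. Their proofs are in Appendices A and B.

The mechanism is as follows. A small mean gradient in a low-noise direction correlates the grafted step length with the noise in a high-noise direction. This turns part of that noise into a sideways drift. When the noise levels differ enough, the drift outweighs descent. A scaling factor that depends only on the accumulated statistics has no such effect in the limit: its response matrix is a multiple of $\Sigma^{-p}$.

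The failure is not caused by a displaced equilibrium.

**Proposition 4 (No bias).** *For every fixed $\theta$ with $P_\theta,Q_\theta\succ0$, the mean update $\mathbb E\,\Phi(\theta,y+\xi)$ vanishes if and only if $y=0$.*

## 5 The stability threshold

**Theorem 5 (Local convergence).** *Let $\Sigma\succ0$ be Kronecker and let $A\succ0$. The ADAGRAD variant is locally convergent under any one of these conditions:*

*(i) $\kappa^{(1-p)/2}\le r/20$;*

*(ii) $A$ commutes with $\Sigma$;*

*(iii) $\mathrm{Diag}(\Sigma)$ commutes with $\Sigma$.*

Part (ii) shows why the instability cannot appear when Kronecker noise is diagonal in an eigenbasis of the Hessian, an alignment that is assumed in the usual noisy quadratic model [Zhang et al., 2019]. Part (i) rests on the following estimate.

**Lemma 6.** *If $\Sigma$ is Kronecker and $r\ge20$, then $\|M/\mathbb E w-I\|\le10/r$.*

**Tightness.** Taking $\kappa^{(1-p)/2}=60d$ in Theorem 1 gives failure with $\kappa^{(1-p)/2}\le120r$, for arbitrarily large $r$. Condition (i) is therefore optimal up to an absolute constant, for every $p$. The threshold is $\kappa\asymp r^{8/3}$ for SHAMPOO and $\kappa\asymp r^4$ for SHAMPOO².

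**Scope of the results.** The threshold is a worst-case statement: parts (ii) and (iii) give stable instances above it. The failure in Theorem 1 holds from every starting point, whereas the convergence in Theorem 5 is local.

## 6 Conclusion

**Summary of contributions.** The regret guarantees for spectrally scaled SHAMPOO do not extend to grafting, even for strongly convex quadratics, Kronecker Gaussian noise and bounded iterates. Within this model, ADAGRAD grafting is locally convergent when the effective rank of the noise exceeds a constant multiple of $\kappa^{(1-p)/2}$, and this order is necessary in the worst case.

**Future directions and limitations.** We do not quantify the constant $c$, and we make no claim about averaged iterates. Algorithm 1 uses current preconditioners and omits weight decay and bias correction. We ran no experiments, so the side of the threshold on which real networks lie remains to be measured. Global convergence below the threshold is open.

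## References

- N. Agarwal, R. Anil, E. Hazan, T. Koren, C. Zhang. Disentangling adaptive gradient methods from learning rates. arXiv:2002.11803, 2020.
- R. Anil, V. Gupta, T. Koren, K. Regan, Y. Singer. Scalable second order optimization for deep learning. arXiv:2002.09018, 2021.
- C. S. Ballantine. Products of positive definite matrices III. *J. Algebra*, 1968.
- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- O. Brandière, M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré*, 1996.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- R. Eschenhagen, A. Defazio, T.-H. Lee, R. Turner, H.-J. M. Shi. Purifying Shampoo. *NeurIPS*, 2025.
- V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.
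- R. Jiang, Z. Mhammedi, M. Mohri, A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- D. Kim, M. Oh. Sharper regret bounds for Shampoo. *NeurIPS*, 2026.
- H. Li, Y. Dong, Z. Lin. Convergence rate analysis of the AdamW-style Shampoo. arXiv:2601.07326, 2026.
- D. Morwani et al. A new perspective on Shampoo's preconditioner. *ICLR*, 2025.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
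- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- H.-J. M. Shi et al. A distributed data-parallel PyTorch implementation of the distributed Shampoo optimizer for training neural networks at-scale. arXiv:2309.06497, 2023.
- G. Zhang et al. Which algorithmic choices matter at which batch sizes? *NeurIPS*, 2019.
- Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

## A Proofs concerning the response matrix

**Proof of Lemma 3.** Since $I_N=I_{m/2}\otimes I_n$, the covariance is Kronecker. Its correlation matrix has trace $d$ and norm at most 2. The matrix $\Sigma^{1-2p}$ has norm 1 and trace at least $N$. Hence $d/2\le r\le d$. The eigenvalues of $A_0$ are $\frac12$ and $\frac32$, which gives the bounds on $A$.

Write $\zeta=(U\otimes I_N)(a,b)$ with independent standard Gaussian $a,b\in\mathbb R^N$. Then
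$$\xi=(1+\lambda)^{-1/2}\big(a-\lambda b,\ \sqrt\lambda\,(a+b)\big),$$
and therefore
$$w=\frac{q_+}{(|a|^2+\lambda^{1-2p}|b|^2)^{1/2}},\qquad q_\pm^2=\frac{|a\mp\lambda b|^2}{1+\lambda^2}+\frac{|a\pm b|^2}2 .$$
In $q_\pm^2$, the coefficients of $|a|^2$ and $|b|^2$ are at most $\frac32$. The cross term is $\pm\gamma\langle a,b\rangle$, where $\gamma=1-2\lambda/(1+\lambda^2)\ge0.99$.

The weight $w$ is unchanged when one orthogonal map is applied to both $a$ and $b$. Thus $M=(U\widehat MU^\top)\otimes I_N$, where
$$N\widehat M_{11}=\mathbb E[w|a|^2],\qquad N\widehat M_{22}=\mathbb E[w|b|^2],\qquad N\widehat M_{12}=\mathbb E[w\langle a,b\rangle].$$

*Off-diagonal entry.* Symmetrize under $b\mapsto-b$. Using $q_++q_-\le\sqrt6\,|\zeta|$ and $\lambda^{1-2p}\le1$, we get
$$N\widehat M_{12}=\mathbb E\frac{\gamma\langle a,b\rangle^2}{(q_++q_-)(|a|^2+\lambda^{1-2p}|b|^2)^{1/2}}\ge\frac\gamma{\sqrt6}\,\mathbb E\frac{\langle a,b\rangle^2}{|\zeta|^2}=\frac{\gamma N}{\sqrt6\,(d+2)} .$$
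The last equality uses the independence of the norm and direction of $\zeta$, with $\mathbb E\langle a,b\rangle^2=N$ and $\mathbb E|\zeta|^4=d(d+2)$.

*Diagonal entries.* We have $w\le\sqrt2\,|\zeta|/|a|$, so Cauchy–Schwarz gives $\widehat M_{11}\le2$. For $N\ge2$,
$$\mathbb E|b|^3\;\mathbb E|a|^{-1}=\frac{N+1}{N-1}(\mathbb E|a|)^2\le3N .$$
Since $|\zeta|\le|a|+|b|$, this gives $\widehat M_{22}\le4\sqrt2$.

*Eigenvalues.* Put $k=\kappa^{(1-p)/2}$. By (1) and (2), $KA$ is similar to $N$ copies of
$$\begin{pmatrix}\widehat M_{11}&k\widehat M_{12}\\k^{-1}\widehat M_{12}&\widehat M_{22}\end{pmatrix}A_0 .$$
This matrix has determinant $\frac34\det\widehat M>0$. For $d\ge4$, its trace is
$$\widehat M_{11}+\widehat M_{22}-\tfrac12(k+k^{-1})\widehat M_{12}\le2+4\sqrt2-\frac{30d\cdot0.99}{\sqrt6\,(d+2)}<7.7-8<0 .$$
Both eigenvalues therefore have negative real part. □

**Proof of Proposition 4.** The mean vanishes at $y=0$ because $\Phi$ is odd in $v$. For $y\ne0$, put $s=y^\top\Sigma^{-1}\xi$ and $w_\theta=|Q_\theta\xi|/|P_\theta\xi|$. A Gaussian change of measure, followed by symmetrization, gives
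$$y^\top\Sigma^{-1}P_\theta^{-1}\,\mathbb E\,\Phi(\theta,y+\xi)=e^{-y^\top\Sigma^{-1}y/2}\,\mathbb E[w_\theta\,s\sinh s]>0.\qquad\square$$

**Proof of Lemma 6.** Rescaling $w$ does not affect the claim. We may therefore write $w=(b_1/b_2)^{1/2}$ with $b_i=\zeta^\top B_i\zeta$, where $B_i\succ0$, $\mathrm{tr}B_i=1$ and $\|B_i\|\le1/r$.

By concavity of the logarithm, $\det(I+2sB_i)\ge(1+2s/r)^r$ for $s\ge0$. Hence
$$\mathbb E\,b_i^{-4}=\frac16\int_0^\infty s^3\det(I+2sB_i)^{-1/2}\,ds\le\frac{r^4}{(r-2)(r-4)(r-6)(r-8)}\le1.35^4 .$$
Minkowski's inequality gives $\|b_1\|_{L^4}\le105^{1/4}<3.21$.

For a unit vector $e$, integration by parts yields
$$e^\top Me-\mathbb Ew=\mathbb E\Big[(e^\top\zeta)\Big(\frac{e^\top B_1\zeta}{(b_1b_2)^{1/2}}-\frac{b_1^{1/2}\,e^\top B_2\zeta}{b_2^{3/2}}\Big)\Big].$$
Each product $(e^\top\zeta)(e^\top B_i\zeta)$ has $L^2$ norm at most $\sqrt3/r$. By Hölder's inequality, the right side has absolute value at most
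$$\frac{\sqrt3}r\Big(1.35+\sqrt{3.21\cdot1.35^3}\Big)<\frac{7.3}r .$$
Finally, $\mathbb Ew\ge1/\mathbb E[w^{-1}]\ge(\mathbb Eb_2\;\mathbb Eb_1^{-1})^{-1/2}>0.86$. □

**Proof of Theorem 5.** We verify the hypothesis of Theorem 2(ii). It holds whenever $K+K^\top\succ0$, since $KA$ is similar to $A^{1/2}KA^{1/2}$.

(i) The condition forces $r\ge20$. For $v\ne0$ and $y=\Sigma^{-p/2}v$, equation (1) and Lemma 6 give
$$\frac{v^\top Kv}{\mathbb Ew}\ge|y|^2-\frac{10}r\,|\Sigma^{(1-p)/2}y|\,|\Sigma^{-(1-p)/2}y|\ge\tfrac12|y|^2>0 .$$

(ii) Here $KA$ is similar to $M\cdot A\Sigma^{-p}$. This is a product of two positive definite matrices, so its eigenvalues are positive.

(iii) In a common eigenbasis of $\Sigma$ and $\mathrm{Diag}(\Sigma)$, the weight $w$ is even in each coordinate of $\zeta$. Thus $M$ is diagonal in that basis, and $K\succ0$. □

## B Proof of the stability criterion

Translate so that $x^*=0$. In the ADAM variant assume $\beta_2\ge\beta_1$.

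Constants denoted by $C$ depend on $A,\Sigma,p,\beta_1$ and, in the ADAM variant, on $\epsilon,\beta_2$. They do not depend on $\eta$, on $x_1$, or on the radius $\rho$ chosen below. Asymptotic notation refers to large times and may depend on all parameters. A *polylogarithmic* quantity is one bounded by a fixed power of the logarithm of the time.

We will use two crude bounds. By Jensen's inequality for the momentum average, an unprojected step has length at most $\eta\sqrt d$ in the ADAGRAD variant and at most $C\eta t^{-1/2}$ in the ADAM variant. In particular, $|x_t|=O(t)$ on either kind of domain.

### B.1 Linearization around pure noise

Extend the i.i.d. sequence $\xi_t$ to all integers $t$, and set
$$\mu_t=(1-\beta_1)\sum_{j\ge0}\beta_1^j\xi_{t-j}.$$
Define reference statistics $\theta_t^0$, a vector $\nu_t$ and a convex parameter set $\Theta$ as follows.

- *ADAGRAD variant:* $\theta_t^0=(\Sigma,0)$, $\nu_t=0$, and $\Theta=\{(S,\varepsilon):|S-\Sigma|\le\lambda_{\min}(\Sigma)/2,\ 0\le\varepsilon\le1\}$.
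- *ADAM variant:* $\theta_t^0=(\Sigma_t,\epsilon)$ and $\Theta=\{(S,\epsilon):S\succeq0\}$, where
$$\Sigma_t=(1-\beta_2)\sum_{j\ge0}\beta_2^j\xi_{t-j}\xi_{t-j}^\top,\qquad\nu_t=(1-\beta_2)\sum_{j\ge0}\beta_2^j\xi_{t-j}.$$

Write $z_t=(\theta_t,v_t)$ and $z_t^0=(\theta_t^0,\mu_t)$. Put
$$\mathcal N_ty=\big((\nu_ty^\top+y\nu_t^\top,\,0),\ y\big),\qquad J_t=D\Phi(z_t^0)\,\mathcal N_t,\qquad H=(\mathbb EJ_t)A .$$

On $\Theta$, every matrix raised to a negative power in $\Phi$ is bounded below by a positive multiple of the identity. Also, $\Phi$ is positively homogeneous of degree one in $v$. For $z=(\theta,v)$ with $\theta\in\Theta$ and $v\ne0$, it follows that
$$\|D\Phi(z)\|\le C(1+|z|)^C,\qquad\|D^2\Phi(z)\|\le C(1+|z|)^C/|v| .\tag{3}$$

**Identifying $H$.** The vector $\mu_t$ has the law of a positive multiple of $\xi$, and $D_v\Phi$ is homogeneous of degree zero. Hence $H=KA$ in the ADAGRAD variant, for every $\beta_1$.

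In the ADAM variant, as $\beta_2\to1$ we have $(\Sigma_t,\nu_t)\to(\Sigma,0)$ in probability, with bounded moments of every order. By (3) and uniform integrability, $\mathbb EJ_t\to\mathbb ED_v\Phi((\Sigma,\epsilon),\xi)$. This limit tends to $K$ as $\epsilon\to0$. Thus, under hypothesis (i), all eigenvalues of $H$ have negative real part for the parameters described in Theorem 1(b).

**Lyapunov function.** Choose $W\succ0$ with $H^\top W+WH=-I$ in case (i), and $H^\top W+WH=I$ in case (ii). Let $V(x)=x^\top Wx$ and $\delta=1/(12\|W\|)$. If $x^+=x-h(Hx+e)$, with $|e|\le3\delta|x|$ and $h>0$ small, then
$$V(x^+)\ge V(x)+\tfrac h2|x|^2\ \text{ in case (i)},\qquad V(x^+)\le V(x)-\tfrac h4|x|^2\ \text{ in case (ii)}.\tag{4}$$

**Linearization error.** Let $C_0=2(1+\|A\|)^2$ and $\rho\in(0,1)$. For a sufficiently large $C$, define
$$Y_t=C(1+|z_t^0|+|\nu_t|)^C,\qquad E_t=Y_t\min\{1,\rho/|\mu_t|\}.$$

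**Lemma 7.** *Suppose $z',z''\in\Theta\times\mathbb R^d$ lie within $4C_0\rho(1+|\nu_t|)$ of $z_t^0$, and $|z'-z''-\mathcal N_tAx|\le C_0\rho|x|+\tau$. Then*
$$|\Phi(z')-\Phi(z'')-J_tAx|\le E_t|x|+Y_t\tau .$$

*Proof.* Put $b=4C_0\rho(1+|\nu_t|)$. Use the second bound in (3) if $b\le|\mu_t|/2$, and the first otherwise. This gives
$$|\Phi(z')-\Phi(z'')-D\Phi(z_t^0)(z'-z'')|\le C(1+|z_t^0|+b)^C\min\{1,b/|\mu_t|\}\,|z'-z''| .$$
Now substitute the hypothesis on $z'-z''$, and use $\rho\le(1+|\mu_t|)\min\{1,\rho/|\mu_t|\}$. □

By dominated convergence, $\mathbb EE_t\to0$ as $\rho\to0$. Fix $\rho\le\lambda_{\min}(\Sigma)/2$ so small that $\mathbb EE_t\le\delta/3$ and $\mathcal X$ contains the ball of radius $2\rho$.

### B.2 Block averages

Let $I_t=[t,t+\lceil t^{1/8}\rceil)$, and let $\mathrm{avg}_t$ denote the average over $j\in I_t$. Write $t^+=t+|I_t|$ and $h_t=\eta|I_t|/\sqrt t$.

**Lemma 8.** *Almost surely, for all large $t$,*
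$$\max_{|j|\le t}|\xi_j|\le\log t,\qquad\mathrm{avg}_tE_j\le\delta,\qquad\|\mathrm{avg}_tJ_jA-H\|\le\delta .\tag{5}$$
*Moreover, almost surely $\mathrm{avg}_t\Phi(z_j^0)\to0$. In the ADAGRAD variant, also $\sup_{\theta\in\Theta}|\mathrm{avg}_t\Phi(\theta,\mu_j)|\to0$.*

*Proof.* The first bound follows from Gaussian tails.

Let $F_j=F(z_j^0,\nu_j)$, where $F$ is locally Lipschitz with polynomially bounded derivative. There is $\beta<1$ such that the derivative of $F_j$ with respect to $\xi_i$, for $i\le j$, has $L^{32}$ norm $O(\beta^{j-i})$. The full gradient of $Z=\mathrm{avg}_tF_j$ therefore has $L^{32}$ norm $O(|I_t|^{-1/2})$.

We use the Gaussian Poincaré inequality $\|Z-\mathbb EZ\|_{L^q}\le C_q\|\,|\nabla Z|\,\|_{L^q}$ for locally Lipschitz functions of standard Gaussians [Pisier, 1986]. Its constant does not depend on the number of variables, so it applies here by truncation. With $q=32$, each fixed deviation of $Z$ has probability $O(t^{-2})$. By Borel–Cantelli, $\mathrm{avg}_tF_j\to\mathbb EF_0$ almost surely.

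Apply this to $E_j$ and to $J_jA\min\{1,|\mu_j|/\rho\}$. The latter is admissible by (3) and differs from $J_jA$ by at most $E_j$. This proves (5).

Next apply it to $\Phi(z_j^0)$ and $\Phi(\theta,\mu_j)$. Both have mean zero, since negating all the noise negates them. In the ADAGRAD variant, $\Theta$ is compact and $\Phi(\cdot,\mu_j)$ is $C|\mu_j|$-Lipschitz on it. Since $\mathrm{avg}_t|\mu_j|$ converges, finite nets give uniformity in $\theta$. □

When the first bound in (5) holds at all sufficiently large times, $|z_t^0|$, $|\nu_t|$ and $Y_t$ are polylogarithmic. We use two kinds of times.

- A time $t$ is *quiet* if $|x_t|\le\rho$, $\theta_t\in\Theta$ and $|z_t-z_t^0|\le C_0\rho(1+|\nu_t|)$.
- A time $t$ is *slow* if every $j$ with $|j-t|\le2t^{1/8}$ satisfies $|x_{j+1}-x_j|\le t^{-1/7}$ and, in the ADAGRAD variant, $|\theta_j-(\Sigma,0)|\le\rho$.

**Lemma 9 (Drift).** *Almost surely, every sufficiently large slow time $t$ with $|x_t|\le\rho$ is quiet and satisfies*
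$$x_{t^+}=x_t-h_t(Hx_t+e_t),\qquad|e_t|\le2\delta|x_t|+o(1).$$
*For a fixed noise sequence, these estimates are uniform over $\eta\le1$ and $|x_1|\le1$.*

*Proof.* Put $y=Ax_t$. Iterates within $2t^{1/8}$ steps of $t$ equal $x_t+O(t^{-1/56})$. Older iterates are polynomially bounded and receive superpolynomially small weight in the exponential averages. Hence, for $j\in I_t$,
$$v_j=\mu_j+y+O(t^{-1/60}).$$

In the ADAM variant, the same reasoning gives
$$S_j=\Sigma_j+\nu_jy^\top+y\nu_j^\top+yy^\top+O(t^{-1/60}),$$
and we set $\hat z_j=z_j^0$. In the ADAGRAD variant, $\theta_j=\theta_t+O(t^{-1/2})$, and we set $\hat z_j=(\theta_t,\mu_j)$.

In both cases $z_j$ and $\hat z_j$ lie within $C_0\rho(1+|\nu_j|)$ of $z_j^0$. In particular, $t$ is quiet. Each $u_j$ is polylogarithmic, so the projection is inactive throughout the block. Lemma 7 gives
$$|u_j-\Phi(\hat z_j)-J_jAx_t|\le E_j|x_t|+o(1).$$
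Average over the block and apply Lemma 8. The variation of $j^{-1/2}$ within the block contributes only $o(1)$ to $e_t$. □

### B.3 Escape from the minimizer

Because of its additive error, Lemma 9 does not exclude a trajectory that stays extremely close to zero. The next lemma does.

**Lemma 10 (Escape).** *In case (i), almost surely, for all large $s$ the window $\mathcal W_s=[s,s+\lceil s^{3/4}\rceil]$ contains a time that is not quiet.*

*Proof.* Let $\bar\xi$ be the mean of the noise over $\mathcal W_s$. Let $\mathcal F_s$ be the event that (5) holds for all $t\ge s$, that $|\bar\xi|\le\rho/2$, and that every time in $\mathcal W_s$ is quiet. The first two requirements hold for all large $s$ almost surely. It therefore suffices to prove $\sum_s\Pr[\mathcal F_s]<\infty$.

*Step 1: two runs.* Condition on the noise outside $\mathcal W_s$ and on all the differences $\xi_t-\bar\xi$ inside it. The conditional law of $\bar\xi$ is $N(0,\Sigma/|\mathcal W_s|)$.

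Suppose two values $\bar\xi,\bar\xi'$ both lead to $\mathcal F_s$, and mark the second run with primes. Put
$$\omega=\bar\xi-\bar\xi',\qquad\Delta_t=x_t-x_t'+A^{-1}\omega,\qquad\bar\Delta_t=\max_{s\le j\le t}|\Delta_j| .$$
Then $|\omega|\le\rho$ and $\Delta_s=A^{-1}\omega$. The two gradient sequences agree before $s$, and $g_t-g_t'=A\Delta_t$ on $\mathcal W_s$.

*Step 2: slow variation of the difference.* At quiet times the gradients and updates are polylogarithmic, and the projection is inactive. We also have
$$g_tg_t^\top-g_t'g_t'^\top=g_t(A\Delta_t)^\top+(A\Delta_t)g_t'^\top .\tag{6}$$
By (3) and (6), both $|z_t-z_t'|$ and $|u_t-u_t'|$ are at most a polylogarithmic multiple of $\bar\Delta_t$. Thus $\Delta$ changes by $O(s^{-1/3}\bar\Delta_t)$ over any $O(s^{1/8})$ steps of the window around $t$.

*Step 3: linearization.* Let $I_t\subset\mathcal W_s$, and let $j\in I_t$ satisfy $j\ge s+\log^2s$. Times before $s$ have negligible weight in the exponential averages at $j$. Step 2 then gives
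$$|z_j-z_j'-\mathcal N_jA\Delta_t|\le C_0\rho|\Delta_t|+O(s^{-1/5}\bar\Delta_t).$$
For the ADAM statistics, this follows from (6) with $|g_i-\xi_i|\le\|A\|\rho$ and $|g_i'-\xi_i|\le(1+\|A\|)\rho$. For the ADAGRAD statistics, the whole window has weight $O(s^{-1/4})$ in $S_j$.

The reference states of the two runs differ by at most $3\rho(1+|\nu_j|)$, and $|\nu_j-\nu_j'|\le1$. Since both runs are quiet, $z_j$ and $z_j'$ lie within $4C_0\rho(1+|\nu_j|)$ of $z_j^0$. Lemma 7 therefore applies.

The omitted $\log^2s$ times contribute $o(1)\bar\Delta_t$ to a block average. Using (5), we obtain
$$\Delta_{t^+}=\Delta_t-h_t(H\Delta_t+e),\qquad|e|\le2\delta|\Delta_t|+o(1)\bar\Delta_t,$$
where the $o(1)$ bound is deterministic.

*Step 4: expansion.* Follow consecutive blocks from $s$. As long as $V(\Delta)$ has increased at successive block starts, Step 2 gives $\bar\Delta_t\le C|\Delta_t|$ at the current start. Then $|e|\le3\delta|\Delta_t|$, and (4) gives
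$$V(\Delta_{t^+})\ge\Big(1+\frac{h_t}{2\|W\|}\Big)V(\Delta_t).$$
This closes the induction.

Over the window, the $h_t$ sum to at least $\eta s^{1/4}/2$. Meanwhile $|\Delta_t|\le2\rho+\|A^{-1}\|\rho$. Consequently $|\omega|=O(e^{-c's^{1/4}})$ for some $c'>0$.

The values of $\bar\xi$ that lead to $\mathcal F_s$ thus form a set of that diameter. Since the density of $\bar\xi$ is $O(s^{3d/8})$,
$$\Pr[\mathcal F_s]=O\big(s^{3d/8}e^{-c'ds^{1/4}}\big),$$
which is summable. □

### B.4 Proof of Theorem 2(i)

Fix a noise sequence for which Lemmas 8–10 hold and $t^{-1}\sum_{j=1}^t\xi_j\xi_j^\top\to\Sigma$. For a small constant $c_1\in(0,1)$, suppose that arbitrarily large $T$ satisfy
$$\sum_{t\le T}|x_t|^2\le c_1T .\tag{7}$$

*Step 1: all times in $[T/3,0.9T]$ are slow.* In the ADAM variant, unprojected steps are $O(t^{-1/2})$. Projection increases a step's Euclidean length by at most the square root of the condition number of $P_{\theta_t}$. On a compact domain this factor is polylogarithmic.

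In the ADAGRAD variant, (7) and Cauchy–Schwarz give $|\theta_t-(\Sigma,0)|\le C\sqrt{c_1}+o(1)$ on $[T/8,T]$. Choose $c_1$ so that this is eventually at most $\rho$. On that interval,
$$|x_{t+1}-x_t|\le C\eta\,t^{-1/2}|v_t| .$$
By (7), $|x_t|\le\sqrt T$ for $t\le T$, so these steps are $O(1)$.

An iterate of large norm $b$ in $[T/8,T]$ therefore has $\Omega(b)$ neighbors in that interval of norm at least $b/2$. By (7) again, $b=O(T^{1/3})$. Hence $|v_t|=O(T^{1/3})$ on $[T/4,T]$, and the steps there are $O(T^{-1/6})$. This proves the claim.

*Step 2: the iterate leaves and stays away.* By Lemmas 9 and 10, some $t_1\in[T/3,T/2]$ has $|x_{t_1}|>\rho$. Put $V_1=\lambda_{\min}(W)\rho^2$, and follow consecutive blocks from $t_1$ to $0.8T$. Within each block the iterate moves by $o(1)$.

A block that starts with $V>V_1$ ends with $V\ge V_1/2$. A block that starts with $V\in[V_1/2,V_1]$ has $|x_t|\le\rho$ and $|e_t|\le3\delta|x_t|$, so it increases $V$ by (4). Thus $V(x_t)\ge V_1/4$ throughout $[t_1,0.8T]$.

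This contradicts (7) if $c_1<V_1/(20\|W\|)$. So (7) fails for all large $T$. The choice of $c_1$ did not involve $\eta$ or $x_1$, nor $\epsilon$ in the ADAGRAD variant.

*Step 3: regret.* We have
$$\mathcal R_T=\tfrac12\sum_{t\le T}x_t^\top Ax_t+\sum_{t\le T}\langle\xi_t,x_t\rangle .$$
The second sum is a martingale whose predictable quadratic variation $\sum_{t\le T} x_t^\top\Sigma x_t$ diverges. By the martingale strong law, it is $o(\sum_{t\le T}|x_t|^2)$ almost surely. Therefore $\liminf_T\mathcal R_T/T\ge c_1\lambda_{\min}(A)/2$. □

### B.5 Proof of Theorem 2(ii)

Fix a noise sequence for which Lemmas 8 and 9 hold and the empirical noise covariance converges to $\Sigma$. Take $\eta\le1$.

Choose a deterministic $\rho_1\le\rho$ small enough that, for all large $t$, the bound $\max_{j\le t}|x_j|\le\rho_1$ implies $|\theta_t-(\Sigma,0)|\le\rho$. This is possible by the Cauchy–Schwarz estimate used above. While that bound holds, the steps are $O(t^{-1/2}\log t)$.

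Choose $V_1>0$ such that $V(x)\le2V_1$ implies $|x|\le\rho_1$. Choose $\rho_0>0$ such that $|x|\le\rho_0$ implies $V(x)\le V_1/2$.

Consider a late block that starts with $V\le V_1$, with all earlier iterates in the $\rho_1$-ball. The step bound keeps $V\le2V_1$ for the next $2t^{1/8}+1$ steps, so the block starts at a slow time. By Lemma 9 and (4), for each $b\in(0,V_1]$ there is a time $t_b$, independent of $\eta\le1$, after which such blocks behave as follows:

- A block that starts with $V\in[b/2,V_1]$ multiplies $V$ by at most $1-h_t/(4\|W\|)$.
- A block that starts with $V<b/2$ keeps $V\le b$ throughout.

Every step has length at most $\eta\sqrt d$. For all sufficiently small $\eta$, we therefore have $V(x_t)\le V_1$ up to time $t_{V_1}$. The two statements with $b=V_1$ then preserve the required bounds forever.

The $h_t$ have infinite sum over consecutive blocks. Applying the two statements with arbitrary $b$ gives $\limsup_tV(x_t)\le b$, and hence $x_t\to0$.

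Almost every noise sequence thus gives convergence for all sufficiently small $\eta$. It follows that $\Pr[x_t\to0]\to1$ as $\eta\downarrow0$. □
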